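\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Noise-induced optimal actuator locations]{Noise-Induced Existence of Optimal Actuator Locations for Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a measurable set of prescribed volume minimizes the cost of steering a given nonzero state to zero, for the Dirichlet heat equation on a bounded $C^2$ domain with multiplicative noise of constant intensity $a$. An optimal set can exist only if $a^2$ is the sum of two distinct Dirichlet eigenvalues, and we characterize all optimal sets together with their initial states. They do occur: in a ball of any dimension, for every horizon and a dense set of volumes, a suitable intensity and initial state make a concentric ball the unique optimum. For a deterministic analytic intensity $a(t)$, an optimal set must carry the whole optimal trajectory. One-dimensional examples show that this fails for smooth intensities.
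\end{abstract}
\maketitle

\section{Introduction}

A basic design problem for the heat equation is to find the set of given volume from which a given state is driven to zero with the least energy. Existence is known within restricted classes of open sets \cite{GY}. Without geometric restrictions, one relaxes sets to densities. This was done in \cite{MP} in one dimension, where computations suggest that the optimal density is not a set, and in \cite{GXY} in all dimensions. Yang and Zhong \cite{YZ} posed the problem for stochastic heat equations, solved its relaxation, and characterized the relaxed solution by a Nash equilibrium. They left open whether the original, or \emph{classical}, problem has a solution. The existence results among measurable sets that we know of concern other criteria, such as randomized observability \cite{PTZ} or approximate controllability \cite{YZ2}. See also \cite{MPT,AW} for recent work on worst-case and infinite-horizon criteria.

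The main contribution of this paper is the solution of the classical problem for noise of constant intensity. The answer is governed by a resonance between the noise and the spectrum. Weak noise admits no optimal set, but at certain intensities, and for certain initial states, the noise creates one. To our knowledge these are the first examples in which the classical problem for exact null control is solvable. We also find that, for time-dependent noise, analytic and smooth intensities behave differently.

We need some notation. Let $D\subset\R^d$ be a bounded connected domain with $C^2$ boundary, and let $T>0$ and $\alpha\in(0,1)$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Let $A=\Delta$ with $\mathcal D(A)=H^2(D)\cap H^1_0(D)$, and let $S(t)=e^{tA}$. Eigenvalues and eigenfunctions are those of $-A$; eigenfunctions are real and nonzero, but not normalized. Given a scalar Wiener process $w$ with its natural filtration, consider
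\begin{equation}\label{eq:main}
dy=Ay\,dt+\chi_Gu\,dt+a(t)y\,dw(t),\qquad y(0)=y_0 .
\end{equation}
Throughout, $y_0\in L^2(D)\setminus\{0\}$ and $a\in L^\infty(0,T)$ are deterministic. Random coefficients $a$, which \cite{YZ} allows, are not treated. Set
\[
N(G)=\inf\{\E\|u\|^2_{L^2((0,T)\times D)}\mid u\text{ adapted},\ y(T)=0\text{ a.s.}\},
\]
and let $\cW$ be the class of measurable $G\subseteq D$ with $|G|=\alpha|D|$, taken modulo null sets. We call $G\in\cW$ \emph{optimal} if it minimizes $N$ over $\cW$.

\begin{definition}
Let $a$ be constant. A resonant pair for $G$ is a pair $(e,f)$ of eigenfunctions, with eigenvalues $\lambda<\lambda'$, such that
\[
\lambda+\lambda'=a^2\quad\text{and}\quad \chi_G(e+f)\in\mathcal D(A).
\]
Its rate is $\nu=(\lambda'-\lambda)/2$.
\end{definition}

For a smooth set $G\Subset D$, the second condition says that $e+f$ and its gradient vanish on $\partial G$. Our main theorem reads as follows.

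\begin{theorem}\label{thm:class}
Let $a$ be constant. A set $G\in\cW$ is optimal if and only if there are finitely many resonant pairs $(e_i,f_i)$ for $G$, with distinct rates $\nu_i$, and a number $c>0$ such that
\begin{equation}\label{eq:class}
y_0=\chi_G\sum_i\frac{\sinh\nu_iT}{\nu_i}(e_i+f_i),\qquad
G=\Big\{\int_0^T\Big(\sum_i e^{\nu_it}e_i+e^{-\nu_it}f_i\Big)^2dt>c\Big\}.
\end{equation}
In that case $G$ is the only optimal set. In particular, if $a^2$ is not the sum of two distinct eigenvalues, then there is no optimal set for any $y_0\ne0$, $T$ and $\alpha$.
\end{theorem}

Although overdetermined, these conditions can be met.

\begin{theorem}\label{thm:exist}
\textup{(i)} Let $D$ be a ball in $\R^d$, $d\ge1$, and let $T>0$. For a dense set of $\alpha\in(0,1)$ there are a constant $a$ and a datum $y_0\ne0$ for which a concentric ball is the unique optimal set.

\textup{(ii)} Let $D=(0,\pi)$ and let $a$ be constant. If $a^2<26$, there is never an optimal set. If $a^2=26$ and $T\ge1/2$, then $G^*=\{\cos^2x<3/8\}$ is the unique optimal set of its measure for the datum
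\[
y^*=\chi_{G^*}\,(8\cos^2x-3)^2\sin x .
\]
\end{theorem}

The necessity in Theorem \ref{thm:class} comes from a confinement principle.

\begin{theorem}\label{thm:conf}
Let $a^2$ be real analytic on $[0,T]$, and let $G$ be optimal. Then the state produced by the minimal norm control vanishes a.e.\ outside $G$ at all times. In particular, $y_0=0$ a.e.\ outside $G$.
\end{theorem}

Analyticity cannot be replaced by smoothness. The next result covers some data that are positive throughout $D$.

\begin{theorem}\label{thm:smooth}
Let $D=(0,\pi)$, $T\ge1/2$ and $\alpha=|G^*|/\pi$. There is $\delta>0$ with the following property. For every $y_0$ symmetric about $\pi/2$ with $\|y_0-y^*\|<\delta$, there is a positive $a\in C^\infty[0,T]$ for which $G^*$ is the unique optimal set.
\end{theorem}

The paper is arranged as follows. Section \ref{sec:nash} derives the optimality system and reduces Theorem \ref{thm:conf} to a statement on density points. Section \ref{sec:res} proves the other three theorems; their existence assertions use only Proposition \ref{prop:nash}. Section \ref{sec:dens} proves the statement on density points. The quoted results are stated in the Appendix. The letters $C$ and $c_1$ denote positive constants that may change from line to line.

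\section{Nash Equilibrium and Confinement}\label{sec:nash}

\subsection{The optimality system}
Let $\Theta$ be the set of $\theta\in L^\infty(D;[0,1])$ with $\int_D\theta=\alpha|D|$. Let $N(\theta)$ be the cost when $\chi_G$ in \eqref{eq:main} is replaced by $\theta^{1/2}$. From now on $t$ usually denotes the time remaining. For $\eta\in H^{-1}(D)$, put
\[
\rho(t)=\exp\int_{T-t}^Ta^2,\qquad \vp(t)=S(t)\eta,\qquad H(x)=\int_0^T\rho\,\vp^2\,dt,
\]
\[
J(\theta,\eta)=2(y_0,\vp(T))-\int_D\theta H .
\]
The integral $\int_DH$ is comparable to $\|\eta\|_{H^{-1}}^2$. If $\eta\ne0$, then $H>0$ a.e., because $\vp(t)$ is analytic in $D$.

\begin{lemma}\label{lem:dual}
We have $N(\theta)=\rho(T)\sup_\eta J(\theta,\eta)$ and $\inf_{\cW}N=\inf_\Theta N$.
\end{lemma}

\begin{proof}
Let $\Gamma(t)=\exp(\int_0^ta\,dw-\frac12\int_0^ta^2)$, and write $y=\Gamma\hat y$, $u=\Gamma v$. Then $\hat y'=A\hat y+\theta^{1/2}v$. Under the probability $\mathbb Q$ with density $\Gamma(T)^2/\rho(T)$, the cost equals $\E^{\mathbb Q}\int_0^T\exp(\int_0^ta^2)\|v\|^2dt$. Replacing $v$ by $\E^{\mathbb Q}v$ preserves the constraint $\hat y(T)=0$ and does not increase the cost. So we may take $v$ deterministic. With $v(T-t)=-\rho(t)^{1/2}\tilde v(t)$, we must minimize $\rho(T)\int_0^T\|\tilde v\|^2$ subject to
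\[
\int_0^TS(t)(\rho\theta)^{1/2}\tilde v\,dt=S(T)y_0 .
\]
Hilbert space duality gives the first formula. Equivalently, $N(\theta)/\rho(T)$ is the supremum of $(y_0,\vp(T))^2$ under the constraint $\int\theta H\le1$.

It follows that $N((1-\delta)\theta+\delta\alpha)\le N(\theta)/(1-\delta)$. For the second formula it therefore suffices to prove $\inf_\cW N\le N(\theta)$ when $\theta$ is bounded away from zero. Take $G_n\in\cW$ with $\chi_{G_n}\to\theta$ weakly$^*$. Choose $\eta_n\in L^2(D)$ with $\int_{G_n}H_n\le1$ and $\rho(T)(y_0,\vp_n(T))^2\ge N(G_n)-1/n$. By Theorem \ref{thm:obs}, $\vp_n(\tau)$ is bounded in $L^2(D)$ for each $\tau>0$. A subsequence thus converges to a heat solution $\vp$ in $C([\tau,T];L^2(D))$ for all $\tau>0$, and $\iint\rho\theta\vp^2\le1$. Hence $\vp\in L^2((0,T)\times D)$, so $\vp=S(\cdot)\eta$ with $\eta\in H^{-1}(D)$. We conclude that $\liminf N(G_n)\le N(\theta)$.
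\end{proof}

The next statement is the Nash equilibrium of \cite{GXY,YZ}, specialized to sets.

\begin{proposition}\label{prop:nash}
A set $G\in\cW$ is optimal if and only if there are $\eta\in H^{-1}(D)$ and $c>0$ such that
\begin{gather}
S(T)y_0=\int_0^T\rho(t)S(t)\chi_G\vp(t)\,dt,\label{eq:EL}\\
H\ge c\ \text{ a.e.\ in }G,\qquad H\le c\ \text{ a.e.\ in }D\setminus G.\label{eq:level}
\end{gather}
If moreover $|\{H=c\}|=0$, then $\chi_G$ is the only minimizer of $N$ on $\Theta$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:fan}, $\min_\theta\sup_\eta J=\sup_\eta\min_\theta J$. The function $\min_\theta J(\theta,\cdot)$ is concave, continuous and bounded above by $J(\alpha,\cdot)$, so it has a maximizer $\eta$. By Lemma \ref{lem:dual}, $G$ is therefore optimal exactly when $\chi_G$ is a component of a saddle point of $J$. Maximality in $\eta$ is \eqref{eq:EL}, which forces $\eta\ne0$. Minimality in $\theta$ is \eqref{eq:level}, and $c>0$ since $H>0$ a.e. Any other minimizer of $N$ forms a saddle point with the same $\eta$, and so maximizes $\int\theta H$. This gives uniqueness.
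\end{proof}

For an optimal $G$, define
\[
Y(t)=S(T-t)y_0-\int_t^T\rho(\tau)S(\tau-t)\chi_G\vp(\tau)\,d\tau .
\]
The optimal state of \eqref{eq:main} is $\Gamma(t)Y(T-t)$, and
\begin{equation}\label{eq:Y}
Y_t+AY=\rho\chi_G\vp,\qquad Y(0)=0,\qquad Y(T)=y_0 .
\end{equation}
For $0<t<T$ the function $Y(t)$ is continuous in $D$, since $\vp$ is bounded on $[t,T]\times D$.

\subsection{Confinement of the optimal state}
Let $\Sigma$ be the support in $D$ of the measure $\chi_G\,dx$. Adjoint data of minimal norm controls can be far more singular than $H^{-1}$; see \cite{MZ}. The regularity given by Proposition \ref{prop:nash} has the following consequence.

\begin{lemma}\label{lem:gap}
If $a^2$ is analytic on $[0,T]$ and $G$ is optimal, then $Y=0$ on $[0,T]\times(D\setminus\Sigma)$.
\end{lemma}

\begin{proof}
Integrating along the segment from $t$ to $T$, we extend $Y$ holomorphically to a complex neighborhood of $(0,T)$. For small $t$,
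\[
Y(t)=S(T/2)Y(t+T/2)-\int_0^{T/2}\rho(t+\sigma)S(\sigma)\chi_GS(\sigma)S(t)\eta\,d\sigma .
\]
The map $t\mapsto S(t)\eta\in H^{-1}(D)$ is continuous for $\operatorname{Re}t\ge0$ and holomorphic for $\operatorname{Re}t>0$. Hence $Y$ extends to a continuous $L^2(D)$-valued function on a half disc $\{|t|\le\delta,\ \operatorname{Re}t\ge0\}$, holomorphic inside. It satisfies $Y_t+\Delta Y=0$ in $D\setminus\Sigma$. Cauchy's formula gives
\[
Y(t)=\int_0^\infty e^{-\lambda t}q(\lambda)\,d\lambda+Y_1(t),\qquad
q(\lambda)=\frac1{2\pi i}\int_{-i\delta}^{i\delta}e^{\lambda z}Y(z)\,dz,
\]
where $Y_1$ is holomorphic for $|t|<\delta$. Set
\[
q_1(\lambda)=\frac1{2\pi i}(\lambda-A)^{-1}\big[e^{i\delta\lambda}Y(i\delta)-e^{-i\delta\lambda}Y(-i\delta)\big].
\]
The Laplace transform of $q_1$ extends holomorphically to a neighborhood of $0$: rotate the rays of integration for its two terms to $\arg\lambda=\pm\pi/4$. The difference $q-q_1$ is bounded in $L^2(D)$, and an integration by parts shows that $(\lambda-\Delta)(q-q_1)=0$ in $D\setminus\Sigma$. On any $O\Subset D\setminus\Sigma$ its $L^2$ norm is thus at most $Ce^{-c_1\sqrt\lambda}$. Consequently
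\[
\|\partial_t^kY(t)\|_{L^2(O)}\le C^{k+1}(k!)^2
\]
on a smaller closed half disc. Since $\partial_t^kY(0)=(-\Delta)^kY(0)=0$ in $O$, Taylor's formula gives $\|Y(t)\|_{L^2(O)}\le Ce^{-c_1/|t|}$ there. A holomorphic function of $z=1/t$ that is $O(e^{-c_1|z|})$ on a half plane is zero. Analytic continuation in $t$ finishes the proof.
\end{proof}

For a general measurable set, $\Sigma$ may be all of $D$. The main difficulty of the paper is the next result, proved in Section \ref{sec:dens}.

\begin{proposition}\label{prop:dens}
If $a^2$ is analytic on $[0,T]$ and $G$ is optimal, then almost every point of the interior $\Sigma^\circ$ belongs to $G$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:conf}]
Let $0<t<T$. By Lemma \ref{lem:gap} and continuity, $Y(t)$ vanishes on the closure of $D\setminus\Sigma$ in $D$, which is $D\setminus\Sigma^\circ$. By Proposition \ref{prop:dens}, this set contains almost all of $D\setminus G$. Finally let $t\to T$.
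\end{proof}

\section{Resonance and Optimal Actuator Locations}\label{sec:res}

\subsection{Classification for constant noise}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Put $\kappa=a^2/2$, $B=-A-\kappa$, $\psi=e^{\kappa t}\vp$ and $X=e^{-\kappa t}Y$. Then $\psi_t=-B\psi$, and \eqref{eq:Y} becomes
\begin{equation}\label{eq:X}
X_t-BX=\chi_G\psi,\qquad X(0)=0,\qquad X(T)=e^{-\kappa T}y_0 .
\end{equation}
Let $\cV=\{v\in\mathcal D(A)\mid v=0\text{ a.e.\ outside }G\}$. Weak derivatives vanish a.e.\ on the zero set of a function, so $Bv=\chi_GBv$ for $v\in\cV$. By analyticity, no eigenfunction vanishes on a set of positive measure. In particular, none belongs to $\cV$.

Suppose $G$ is optimal. On $(0,T)$ the function $X$ is smooth with values in $\mathcal D(A)$, and $X(t)\in\cV$ by Theorem \ref{thm:conf}. For $v\in\cV$,
\[
\frac d{dt}(\chi_G\psi,v)=-(\psi,Bv)=-(\chi_G\psi,Bv).
\]
Inserting \eqref{eq:X} gives $(X_{tt},v)=(BX,Bv)$. The form $(Bv,Bv')$ on $\cV$ is closed and positive definite, and $\cV$ embeds compactly in $L^2(D)$. Denote the distinct eigenvalues of this form by $\nu^2$, with $\nu>0$. Since $X(0)=0$,
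\[
X(t)=\sum_\nu\sinh(\nu t)\,b_\nu,\qquad \sum_\nu e^{2\nu T}\|b_\nu\|^2<\infty,
\]
where $b_\nu\in\cV$ lies in the corresponding eigenspace. Both $\{b_\nu\}$ and $\{Bb_\nu\}$ are orthogonal families, and $\|Bb_\nu\|=\nu\|b_\nu\|$. Let $\eta_\lambda$ be the component of $\eta$ in $\ker(A+\lambda)$. Equation \eqref{eq:X} now reads
\[
\frac12\sum_\nu\big[e^{\nu t}(\nu-B)b_\nu+e^{-\nu t}(\nu+B)b_\nu\big]=\chi_G\sum_\lambda e^{(\kappa-\lambda)t}\eta_\lambda .
\]
Both series converge in $L^2(D)$, uniformly on closed substrips of $0<\operatorname{Re}t<T$. Taking mean values along a vertical line, we may equate coefficients. Thus $\eta_\kappa=0$ and, for every $\nu>0$,
\[
(\nu-B)b_\nu=2\chi_G\eta_{\kappa-\nu},\qquad(\nu+B)b_\nu=2\chi_G\eta_{\kappa+\nu},
\]
with absent terms read as zero. If $b_\nu=0$, then $\eta_{\kappa\pm\nu}=0$. If $b_\nu\ne0$, neither left side vanishes, because $\cV$ contains no eigenfunction. In this case $\kappa\pm\nu$ are both eigenvalues, and
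\[
\chi_G(\eta_{\kappa-\nu}+\eta_{\kappa+\nu})=\nu b_\nu\in\cV .
\]
Hence $(e^{\kappa T}\eta_{\kappa-\nu},e^{\kappa T}\eta_{\kappa+\nu})$ is a resonant pair of rate $\nu$. Only finitely many rates occur, since $\kappa-\nu$ is an eigenvalue below $\kappa$. Evaluating $X(T)$ gives the first formula in \eqref{eq:class}. The integral in the second formula is $e^{2\kappa T}H$. It is analytic in $D$ and tends to zero at $\partial D$, so its positive level sets are null. The second formula and uniqueness follow from Proposition \ref{prop:nash}.

Conversely, assume \eqref{eq:class}, and put $b_i=\chi_G(e_i+f_i)\in\cV$. Then $Bb_i=\nu_i\chi_G(f_i-e_i)$. It follows that
\[
X=e^{-\kappa T}\sum_i\frac{\sinh\nu_it}{\nu_i}\,b_i,\qquad \eta=e^{-\kappa T}\sum_i(e_i+f_i)
\]
satisfy \eqref{eq:X}. This gives \eqref{eq:EL}, and \eqref{eq:level} holds by assumption.
\end{proof}

\subsection{Existence in balls and intervals}

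\begin{proof}[Proof of Theorem \ref{thm:exist}]
(i) By scaling, let $D$ be the unit ball. Let $j(r)$ be the mean of $\cos(r\omega_1)$ over $\omega\in\mathbb S^{d-1}$, and let $k_1<k_2<\cdots$ be its positive zeros. The radial eigenfunctions are $v_n(r)=j(k_nr)$. Since $|j|,|j'|,|j''|\le1$ and $j'(0)=0$,
\[
|v_n|\le k_n(1-r),\qquad |v_n'|\le k_n^2r .
\]
Also $0<v_1\le1$ and $(v_1^2)'\le-c_1r(1-r)$ on $(0,1)$.

Fix an open interval with closure in $(0,1)$. By the asymptotics of Bessel functions, for large $n$ it contains two consecutive zeros of $v_n$, between which $\max|v_n|\ge c_1k_n^{-(d-1)/2}$. Let $l$ maximize $|v_n/v_1|$ between these zeros, and set $\beta=v_n(l)/v_1(l)$. Then $|\beta|\ge c_1k_n^{-(d-1)/2}$, and $v_n-\beta v_1$ has a double zero at $l$. So $(-\beta v_1,v_n)$ is a resonant pair for $G=\{|x|<l\}$, with $a^2=k_1^2+k_n^2$ and $\nu=(k_n^2-k_1^2)/2$. The integral in \eqref{eq:class} equals
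\[
\beta^2\,\frac{e^{2\nu T}-1}{2\nu}\,v_1^2-2\beta Tv_1v_n+\frac{1-e^{-2\nu T}}{2\nu}\,v_n^2 .
\]
Its derivative is at most
\[
r(1-r)\big[-c_1\beta^2\nu^{-1}(e^{2\nu T}-1)+CT(1+|\beta|)k_n^3\big],
\]
which is negative on $(0,1)$ for large $n$. Thus \eqref{eq:class} holds with $\alpha=l^d$ and with $y_0$ a multiple of $\chi_G(v_n-\beta v_1)$.

(ii) If an optimal set exists, then by \eqref{eq:class} it is open with closure in $(0,\pi)$. For one of its resonant pairs, $e+f$ has double zeros at $\inf G$ and $\sup G$. If $f$ is a multiple of $\sin nx$, then $(e+f)/\sin x$ is a polynomial of degree $n-1$ in $\cos x$ with two double roots. Hence $n\ge5$ and $a^2\ge26$.

Now let $a^2=26$, $z=\cos^2x$ and $q(z)=16z^2-12z+1$. Take $e=\frac54\sin x$ and $f=\sin5x=q(z)\sin x$. Then $e+f=\frac14(8z-3)^2\sin x$, so $(e,f)$ is a resonant pair for $G^*$ of rate $12$. The integral in \eqref{eq:class} is
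\begin{equation}\label{eq:Hz}
(1-z)\Big[\frac{25}{16}\cdot\frac{e^{24T}-1}{24}+\frac52Tq+\frac{1-e^{-24T}}{24}\,q^2\Big].
\end{equation}
On $[0,1]$ we have $|q|\le5$ and $|q'|\le20$. The $z$-derivative of \eqref{eq:Hz} is therefore at most $-(e^{24T}-1)/24+263T$, which is negative for $T\ge1/2$. So $G^*$ is a superlevel set, and \eqref{eq:class} holds after multiplying $(e,f)$ by a constant.
\end{proof}

\subsection{Smooth noise}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Keep the adjoint datum $\eta$ of the last example, a nonzero multiple $\sigma_0(e+f)$. We look for $\rho=e^{26t}+p$ with $p\in C_c^\infty(0,T)$. Write $v=y_0-y^*$ and $\hat p(\sigma)=\int pe^{-\sigma t}dt$. By symmetry, \eqref{eq:EL} is equivalent to
\begin{equation}\label{eq:mom}
A_n\hat p(n^2+1)+B_n\hat p(n^2+25)=\sigma_0^{-1}e^{-n^2T}(v,\sin nx),\qquad n\text{ odd},
\end{equation}
where $A_n=\int_{G^*}e\sin nx$ and $B_n=\int_{G^*}f\sin nx$. Clearly $A_1>0$ and $B_5>0$.

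Write $G^*=(l,\pi-l)$. Green's formula gives, for odd $n$,
\[
(n^2-25)B_n=\tfrac52(\cos l\sin nl-n\sin l\cos nl).
\]
Multiplying the bracket by $\cos l\sin nl+n\sin l\cos nl$, we obtain
\[
\tfrac1{16}\big[3-5n^2-(3+5n^2)\cos2nl\big].
\]
Now $2\cos2nl$ is a monic integer polynomial of degree $n$ in $2\cos2l=-1/2$, so $2^{n+1}\cos2nl$ is an odd integer. For $n\ge7$ we have $2^{n+1}>3+5n^2$, and the last display is a nonzero multiple of $2^{-n-5}$. It is also nonzero for $n=3$, since $\cos6l=11/16$. Hence $|B_n|\ge c_1e^{-Cn}$ for all odd $n\ge3$.

Among the exponents in \eqref{eq:mom}, only $26$ and $50$ occur twice. Prescribe $\hat p(n^2+1)=0$ for odd $n\ne1,7$. The equation $n=1$ then determines $\hat p(2)$, and the equations $n=3,5,7,\dots$ successively determine $\hat p(n^2+25)$. The prescribed values satisfy $|\hat p(\sigma)|\le C\|v\|e^{-\sigma T+C\sqrt\sigma}$.

Take $0\le b\in C_c^\infty(0,T/4)$ with $\int b=1$, so that $\hat b(\sigma)\ge e^{-\sigma T/4}$. Let $q_\sigma$ be given by Theorem \ref{thm:bio} for our exponents, with $\tau=\e=T/4$. Then
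\[
p=b*\sum_\sigma\frac{\hat p(\sigma)}{\hat b(\sigma)}\,q_\sigma
\]
has the prescribed moments, and $\|p\|_{C^1}\le C\|v\|$. For small $\|v\|$, both $\rho$ and $\rho'$ are positive, and we define $a(T-t)=(\rho'(t)/\rho(t))^{1/2}$. The three coefficients in \eqref{eq:Hz} change by $O(\|v\|)$, so $H$ remains strictly decreasing in $z$. Proposition \ref{prop:nash} applies.
\end{proof}

\section{Density Points of an Optimal Set}\label{sec:dens}

In this section we prove Proposition \ref{prop:dens}, under its hypotheses, and we write $Z=D\setminus G$. Near a point of $\Sigma$ at which $Z$ has density one, the set $G$ is sparse. Apart from a degenerate case, we find a scale at which $\vp$ is nearly a nonzero constant. We then show that, at most points, the density of $G$ hardly changes below this scale, which is impossible for a set. We borrow the use of iterated tangent measures from Preiss \cite{Pr}. The control of a density by a square function is in the spirit of Fefferman, Kenig and Pipher \cite{FKP}.

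\subsection{A local energy estimate}
Put $K=\|a\|_\infty^2$ and
\[
I(t)=\int_0^t\rho\vp^2,\qquad h(t)=c-\int_t^T\rho\vp^2,\qquad U=(H-c)^+,\qquad g=(\partial_t-\Delta-K)h .
\]
Then $h+2U=|h(0)|+I$. Since $(\Delta-\partial_t)\vp^2=2|\nabla\vp|^2$,
\begin{equation}\label{eq:g}
g(t)=\int_t^T\big[2\rho|\nabla\vp|^2+(K\rho-\rho')\vp^2\big]d\tau+\rho(T)\vp(T)^2-Kc .
\end{equation}
Thus $g$ is nonincreasing in $t$. We write $g(0)\le\infty$ for its limit at $t=0$.

A \emph{rescaling} with center $x_0$, radius $r\le1$ and amplitudes $\e>0$, $m\ne0$ consists of the functions
\[
\vt=\frac{\chi_G}\e,\qquad\frac\vp m,\qquad\frac Y{\e mr^2},\qquad\frac{(h,I,U)}{m^2r^2},\qquad\frac g{m^2},\qquad\rho,
\]
evaluated at $(r^2t,x_0+rx)$, together with the constant $r^2K$. We keep the same letters. Every rescaling satisfies
\begin{gather}
\vp_t=\Delta\vp,\qquad Y_t+\Delta Y=\rho\vt\vp,\qquad Y(0)=0,\label{eq:s1}\\
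h_t=I_t=\rho\vp^2,\qquad(\partial_t-\Delta-K)h=g,\qquad g_t\le-2|\nabla\vp|^2,\label{eq:s2}\\
\vt\in\{0,1/\e\},\qquad h\ge I-U,\qquad\vt h=\vt(I-U),\qquad U=\e\vt U.\label{eq:s3}
\end{gather}
The last line expresses \eqref{eq:level}. Let $P_t$ be the heat semigroup of $\R^d$, and let $n_0=d+6$. Fix a smooth $\xi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{lemma}\label{lem:en}
Let $B\Subset B'$ be balls. Suppose a rescaling is defined on $[0,9]\times B'$, with $g\ge-L$ there and
\[
\int_{B'}\big[\vt+(1+\vt)(h(9)+2U)\big]+\int_0^9\!\!\int_{B'}|Y|\le L .
\]
Let $0\le\zeta\in C_c^\infty(B)$ and $E_\zeta=\limsup_{s\to0}s^{-1}\int\zeta\vt I(s)$. Then, for $0<t\le3$,
\begin{gather}
\int_B\vt I(t)\le Ct,\qquad\int_B\vt|\nabla^i\vp(t)|^2\le C_it^{-i},\label{eq:e1}\\
\int\zeta\vt g(0)\le E_\zeta+C\int_{B'}\vt U,\label{eq:e2}\\
E_\zeta\le-\iint(\xi\rho)'\zeta\vt\vp^2+C'\sum_{i=0}^{n_0+1}\int_0^2\!\!\int_B\big(t^{n_0}|Y|+t^{\frac{i+1}2}\vt|\vp|\big)|\nabla^i\vp_t|.\label{eq:e3}
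\end{gather}
The constants depend on the rescaling only through $L$, and $C'$ does not depend on $L$.
\end{lemma}

\begin{proof}
In Steps 1 and 2, $\zeta\ge0$ is any test function in $B'$.

\emph{Step 1.} Let $\chi\in C_c^\infty(B';[0,1])$ equal $1$ near $\supp\zeta$, and let $0\le t_0,t\le3$. We have $\int_{B'}|h|\le L$ at all times, and the heat kernel is flat off the diagonal. So Duhamel's formula for $\chi h$ gives, on $\supp\zeta$,
\[
h(t_0+t)=e^{Kt}P_t(\chi h(t_0))+\mathcal G+O(t^2),\qquad\mathcal G=\int_0^te^{K(t-\tau)}P_{t-\tau}(\chi g(t_0+\tau))\,d\tau .
\]
By \eqref{eq:s3}, $\vt P_t(\chi U)\le P_t(\chi\vt U)$, and hence
\[
\int\zeta\vt\big(e^{Kt}P_t(\chi U)-U\big)\le\int\chi\vt U\,(e^{Kt}P_t\zeta-\zeta)\le Ct\int_{B'}\vt U .
\]
Integrating Duhamel's formula against $\zeta\vt$ and using \eqref{eq:s3}, we obtain
\begin{equation}\label{eq:kato}
\int\zeta\vt\big[P_t(\chi I(t_0))+\mathcal G\big]\le\int\zeta\vt I(t_0+t)+Ct\int_{B'}\vt U+Ct^2 .
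\end{equation}
Take $t_0=0$, use $g(\tau)\ge g(\sigma)$ for $\tau\le\sigma$, and divide by $t$. Letting $t\to0$ and then $\sigma\to0$ proves \eqref{eq:e2}.

Next take $t_0=t$. Interior estimates give $t^{i+1}|\nabla^i\vp(t)|^2\le C_iP_t(\chi I(t))$ on $\supp\zeta$. Therefore, for any balls $B^1\Subset B^2\subseteq B'$,
\begin{equation}\label{eq:der}
\int_{B^1}\vt|\nabla^i\vp(t)|^2\le C_it^{-i-1}\Big(t+\int_{B^2}\vt I(2t)\Big).
\end{equation}

\emph{Step 2.} For $0<s\le1$ let $v=\vp(\cdot+s)-\vp$. Put $L_0=\zeta$ and $L_{j+1}=\Delta L_j-L_j\Delta$, so that $L_j$ is a differential operator of order at most $j$. Define
\[
\Psi=\xi\sum_{j=0}^{n_0}\frac{t^j}{j!}L_jv,\qquad\text{so that}\qquad
(\partial_t-\Delta)\Psi=\xi'\sum_{j=0}^{n_0}\frac{t^j}{j!}L_jv-\xi\frac{t^{n_0}}{n_0!}L_{n_0+1}v .
\]
Interior estimates give $|\nabla^i\vp|\le C_it^{-i/2-(d+2)/4}\|\vp\|_{L^2}$ on $\supp\zeta$, where the norm is taken on $(0,9)\times B'$. In particular,
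\begin{equation}\label{eq:rem}
t^{n_0}|\nabla^i\vp_t|\le Ct\,\|\vp\|_{L^2}\qquad(i\le n_0+1,\ t\le3),
\end{equation}
and $|(\partial_t-\Delta)\Psi|\le Cs$. Testing \eqref{eq:s1} with $\Psi$ yields
\[
\iint\rho\vt\vp\Psi=-\iint Y(\partial_t-\Delta)\Psi .
\]
To justify this, first replace $v$ by $v(\cdot+\sigma)$. The resulting test functions are bounded in $L^2$, because $\|t^{i/2}\nabla^i\vp\|_{L^2}$ is locally controlled by $\|\vp\|_{L^2}$. So we may let $\sigma\to0$.

In the term $j=0$, use $-2\vp v\ge\vp^2-\vp(\cdot+s)^2$. This gives
\begin{equation}\label{eq:shift}
\begin{split}
\int\zeta\vt I(s)\le{}&\int_s^3\!\!\int\big[(\xi\rho)(t-s)-(\xi\rho)(t)\big]\zeta\vt\vp^2\\
&+C'\sum_{i=0}^{n_0+1}\int_0^2\!\!\int_{\supp\zeta}\big(t^{n_0}|Y|+t^{\frac{i+1}2}\vt|\vp|\big)|\nabla^iv| .
\end{split}
\end{equation}

\emph{Step 3.} Suppose $\int\vt I(t)\le Ct^\gamma$ on some ball, where $0\le\gamma\le1$. By \eqref{eq:der}, on a smaller ball the $L^2(\vt\,dx)$ norm of $\nabla^i\vp(t)$ is at most $Ct^{(\gamma-1-i)/2}$. That of $\nabla^iv(t)$ is at most $C\min(1,s/t)\,t^{(\gamma-1-i)/2}$. Then \eqref{eq:shift} gives, on a still smaller ball,
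\[
\int\vt I(s)\le Cs+C\int_0^2\min(1,s/t)\,t^{\gamma-1/2}\,dt .
\]
Starting from $\gamma=0$, we obtain successively $\gamma=1/3$, $5/6$ and $1$. This proves \eqref{eq:e1}. Finally, divide \eqref{eq:shift} by $s$ and let $s\to0$. The spatial integrals in the last term are dominated by $Ct^{-1/2}+C\int_{B'}|Y|$, and \eqref{eq:e3} follows.
\end{proof}

We shall use two facts about $Y$, extended by zero to $t<0$. First, a sequence $Y_n$ is precompact in $L^1_{\rm loc}(\R^{1+d})$ if $Y_n$ and $(\partial_t+\Delta)Y_n$ are bounded there. Second,
\begin{equation}\label{eq:liou}
\text{a tempered solution of }Y_t+\Delta Y=0\text{ that vanishes for }t<0\text{ is zero.}
\end{equation}
Indeed, its Fourier transform is supported at the origin, so it is a polynomial.

\subsection{Blow-up limits}
This subsection and the next prove the following result.

\begin{proposition}\label{prop:nondeg}
If $x_*\in\Sigma$ is a density point of $Z$, then $g(0,x_*)\le0$.
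\end{proposition}

Suppose instead that $g(0,x_*)>0$. Then $g\ge c_1$ on $(0,4r_0^2]\times B(x_*,4r_0)$ for some small $r_0$. For a ball $B=B(x,r)$, let $M(x,r)=|G\cap B|$. When $M>0$, define the \emph{size} $m(x,r)$ by
\[
m^2=\frac1{r^{d+2}}\int_B(h(r^2)+2U)+\frac1{r^2M}\int_{G\cap B}(h(r^2)+2U)+\Big(\frac1{r^4M}\int_0^{r^2}\!\!\!\int_B|Y|\Big)^2,
\]
and put $F=r^{d+4}M^2m$. The same definitions apply to a rescaling, with $\vt\,dx$ in place of $\chi_G\,dx$; rescaling divides sizes by the amplitude of $\vp$. Both $M$ and $r^{d+4}Mm$ increase under inclusion of balls, and $F$ is their product. Wherever $g\ge0$, testing $(\partial_t-\Delta-K)h=g$ with a bump function gives
\begin{equation}\label{eq:low}
m(x,r)^2\ge c_1\avg_{B(x,r/2)}g(r^2).
\end{equation}

A \emph{blow-up sequence} is a sequence $x_n\to x_*$, $r_n\to0$ such that $0<\e_n:=M(x_n,r_n)/r_n^d\to0$ and, for some $C$ and $N$,
\begin{equation}\label{eq:doub}
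F(x_n,Rr_n)\le CR^NF(x_n,r_n)\qquad(1\le R\le r_0/r_n).
\end{equation}
The range extends to $R\le2r_0/r_n$, because $F(x_n,r)$ is bounded above and below for $r_0\le r\le2r_0$.

\begin{lemma}\label{lem:seq}
A blow-up sequence exists.
\end{lemma}

\begin{proof}
Given $\delta\in(0,1)$, choose $r_\delta\le\delta r_0$ such that $M(x_*,2r)<\delta|B_r|$ for $r\le r_\delta$. Since $x_*\in\Sigma$, there are density points $x$ of $G$ arbitrarily close to $x_*$. The ratio $M(x,r)/|B_r|$ is below $\delta$ for $|x-x_*|\le r\le r_\delta$ and tends to $1$ as $r\to0$. Let $r'<|x-x_*|$ be the largest radius below $r_\delta$ at which it equals $\delta$. By \eqref{eq:low}, $F(x,r')\ge c_1\delta^2(r')^{3d+4}$.

Let $r$ maximize $F(x,r)r^{-3d-5}$ on $[r',r_0]$. Since $F$ is bounded, $r\le r_\delta$ once $x$ is close enough to $x_*$. Then $M(x,r)\le\delta|B_r|$, and \eqref{eq:doub} holds with $C=1$ and $N=3d+5$. Now let $\delta\to0$.
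\end{proof}

Rescale a blow-up sequence with amplitudes $\e_n$ and $m_n=m(x_n,r_n)\ge c_1$. The unit ball then has mass $1$ and size $1$. By \eqref{eq:doub} and monotonicity, there is $N'$ such that
\[
\int_{B_R}\big[\vt_n+(1+\vt_n)(h_n(R^2)+2U_n)\big]+\int_0^{R^2}\!\!\!\int_{B_R}|Y_n|\le CR^{N'}\qquad(1\le R\le r_0/r_n).
\]
So Lemma \ref{lem:en} applies uniformly on each ball, and $\vp_n$ is bounded in $C^\infty_{\rm loc}((0,\infty)\times\R^d)$.

The functions $h_n$ are bounded in the same space. Indeed, for $k\ge1$,
\[
\nabla^kh_n(t)=-\int_t^{T/r_n^2}\rho_n\nabla^k(\vp_n^2)\,d\tau .
\]
On a fixed ball the integrand is $O(\tau^{(N'-k)/2})$ for $1\le\tau\le r_0^2/(4r_n^2)$, and later times contribute $O(r_n^{k-2}m_n^{-2})$. Thus all derivatives of high order are locally bounded, and the $L^1$ bound controls the others.

Along a subsequence, therefore, $\vt_n\,dx\rightharpoonup\mu\ne0$, $Y_n\to Y$ in $L^1_{\rm loc}$, and $(\vp_n,h_n,g_n)\to(\vp,h,g)$ smoothly for $t>0$. We call the result a \emph{limit}. It has polynomial growth. By \eqref{eq:e1} no mass of $\vt_n\vp_n$ concentrates at $t=0$. So \eqref{eq:s1} and \eqref{eq:s2} hold with $\rho=1$, $K=0$ and $\mu$ in place of $\vt$. We have $g\ge0$. Also $h\ge0$, since $h_n\ge0$ outside a set whose measure tends to zero locally.

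From $\vt_nU_n=\vt_n(I_n(s)-h_n(s))$ and \eqref{eq:e1}, letting $n\to\infty$ and then $s\to0$, we get
\begin{equation}\label{eq:U}
\int_{B_R}(1+\vt_n)U_n\to0 .
\end{equation}
Hence $M$, $m$ and $F$ converge to the corresponding quantities of the limit, with $U=0$, on every ball with $\mu(\partial B)=0<\mu(B)$. Also $h$ and $Y$ do not both vanish, since otherwise the size of the unit ball would tend to zero. Finally, \eqref{eq:e1} and \eqref{eq:e2} give
\begin{equation}\label{eq:lim}
h(t,x)=\int_0^t\vp^2\,d\tau\quad\text{for $\mu$-a.e.\ }x,\qquad\int_0^1|\nabla\vp|^2dt\in L^1_{\rm loc}(\mu).
\end{equation}

We call a limit \emph{flat} if $\vp$ is a constant $b\ne0$, $g=b^2$, and $\mu$ has a polynomial density.

\begin{lemma}\label{lem:liou}
The measure of a limit is never supported in a hyperplane. A limit with constant $\vp$ is flat.
\end{lemma}

\begin{proof}
First, $\vp\mu\ne0$. Otherwise $Y=0$ by \eqref{eq:liou}, and $h=0$ on $(0,\infty)\times\supp\mu$ by \eqref{eq:lim}. The strong minimum principle then gives $h=0$, a contradiction.

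If $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$, then $P_t\psi$ decays rapidly in $(t,x)$, and testing \eqref{eq:s1} gives
\begin{equation}\label{eq:test}
\int_0^\infty\!\!\int\vp\,P_t\psi\,d\mu\,dt=0 .
\end{equation}
Suppose $\mu$ is supported in a hyperplane, say $\{x_d=0\}$. Take $\psi=\psi_1(x')\psi_2(x_d)$ with $\hat\psi_1\in C_c^\infty(\R^{d-1})$ and $\hat\psi_2\in C_c^\infty(\R\setminus\{0\})$. Varying $\psi_2$ shows that the Laplace transform of $t\mapsto\int\vp\,P_t\psi_1\,d\mu$ vanishes on $(0,\infty)$. Varying $\psi_1$ then gives $\vp\mu=0$, which is excluded.

If $\vp=b$ is constant, then $b\ne0$, and \eqref{eq:test} says that $\hat\mu$ is supported at the origin. So $\mu$ has a polynomial density. By \eqref{eq:lim}, $h=b^2t$ and $g=b^2$.
\end{proof}

\begin{lemma}\label{lem:tan}
Given a limit, for $\mu$-a.e.\ $z$ there are $\sigma_j\to0$ and another limit, called a tangent at $z$, with
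\[
\mu'=\lim_j\frac{\mu(z+\sigma_j\,\cdot)}{\mu(B(z,\sigma_j))},\qquad\vp'(t,x)=\lim_j\frac{\vp(\sigma_j^2t,z+\sigma_jx)}{m(z,\sigma_j)} .
\]
\end{lemma}

\begin{proof}
For $\mu$-a.e.\ $z$ we have $\liminf_{\sigma\to0}\sigma^{-d}\mu(B(z,\sigma))>0$. For small $t$, the function $g(t)$ dominates a fixed nonzero, nonnegative analytic function of $x$. This function is $b^2$ if $\vp$ is constant, and $\int_{t_1}^{t_2}|\nabla\vp|^2dt$ for suitable $0<t_1<t_2$ otherwise. It vanishes to finite order at $z$. By \eqref{eq:low}, $F(z,\sigma)\sigma^{-N_1}\to\infty$ as $\sigma\to0$, for some $N_1\ge N$.

Choosing near maximizers of this ratio on intervals $[\delta,1]$, we find $\sigma_j\to0$ with $\mu(\partial B(z,\sigma_j))=0$ and
\[
F(z,R\sigma_j)\le CR^{N_1}F(z,\sigma_j)\qquad(1\le R\le1/\sigma_j).
\]
If $n=n(j)$ grows fast enough, then $(x_n+r_nz,\ r_n\sigma_j)$ is a blow-up sequence. Indeed, for radii below $r_n/2$, \eqref{eq:doub} follows from monotonicity and convergence at finitely many radii. For larger radii it follows from \eqref{eq:doub} for $(x_n,r_n)$ and from $F(z,\sigma_j)\ge c_1\sigma_j^{N_1}$. A subsequence has the stated limit.
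\end{proof}

\begin{lemma}\label{lem:flat}
A limit with $\nabla\vp=0$ on $(0,\infty)\times\supp\mu$ is flat. There exists a flat limit with constant density.
\end{lemma}

\begin{proof}
Suppose $\nabla\vp$ vanishes on $(0,\infty)\times\supp\mu$ but $\vp$ is not constant. Then $\supp\mu$ lies in the zero set of a nonzero analytic function, and hence in countably many smooth hypersurfaces. By the Besicovitch density theorem, at $\mu$-a.e.\ point one of them has $\mu$-density one. A tangent at such a point is supported in a hyperplane, contradicting Lemma \ref{lem:liou}. So $\vp$ is constant, and the limit is flat.

Now take any limit. If it is not flat, then $\nabla\vp\ne0$ somewhere on $(0,\infty)\times\supp\mu$. Hence $g\ge c_1$ for small $t$ on an open set of positive $\mu$-measure. For $z$ in this set, $m(z,\sigma)\ge c_1$ for small $\sigma$. On the other hand, apply Lebesgue differentiation to the functions $\int_0^{1/k}|\nabla\vp|^2dt$, using \eqref{eq:lim}. For $\mu$-a.e.\ $z$ this gives
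\[
\frac1{\mu(B(z,\sigma))}\int_{B(z,\sigma)}\int_0^{\sigma^2}|\nabla\vp|^2\,dt\,d\mu\to0\qquad(\sigma\to0).
\]
A tangent at such a point has $\nabla\vp'=0$ on $(0,\infty)\times\supp\mu'$, so it is flat. Finally, a tangent of a flat limit at a point of positive density is flat with constant density.
\end{proof}

\subsection{A stopping time argument}

\begin{proof}[Proof of Proposition \ref{prop:nondeg}]
Take the limit given by Lemma \ref{lem:flat}. After multiplying the amplitudes by constants, we have $\vt_n\,dx\rightharpoonup dx$, $\vp_n\to1$ and $g_n\to1$. We work in the $n$-th rescaling and usually omit $n$. The symbol $o(1)$ refers to $n\to\infty$.

\emph{Step 1: the square function is small.} In \eqref{eq:e3} the first term tends to $\int\zeta$. The second tends to zero by \eqref{eq:e1}, \eqref{eq:rem} and dominated convergence. Since $\int\zeta\vt g(1)\to\int\zeta$, \eqref{eq:e2} and \eqref{eq:U} give, on every ball $B$,
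\begin{equation}\label{eq:small}
2\int_0^1\!\!\int_B\vt|\nabla\vp|^2\le\int_Bf_n=o(1),\qquad f_n:=\vt\,(g(0)-g(1)).
\end{equation}

\emph{Step 2: the tree.} For a dyadic cube $Q$ with corner $x_Q$ and side $\ell=\ell(Q)$, let $B_Q=B(x_Q,\Lambda\ell)$, and let $Q^{(j)}$ be its $j$-th ancestor. Here $\Lambda\ge2\sqrt d$ is so large that the functions of Theorem \ref{thm:wav} are supported in $B_\Lambda$. Then $B(x_Q,2^{j-1}\Lambda\ell)\subseteq B_{Q^{(j)}}$. Put $Q_0=[0,1)^d$ and $\delta_n=(\int_{B_{Q_0}}f_n)^{1/2}+1/n$. Call $Q\subseteq Q_0$ \emph{good} if
\[
\tfrac12\le\avg_{B_Q}\vt\le2\qquad\text{and}\qquad\avg_{B_Q}f_n\le\delta_n,
\]
and \emph{bad} otherwise. For large $n$ the cube $Q_0$ is good, while $\vt$ takes no value in $[1/2,2]$. So the maximal bad cubes cover almost all of $Q_0$. Choose a finite family $\mathcal L$ of them with total measure at least $1/2$. Let $\cT=\cT_n$ be the finite set of their strict ancestors in $Q_0$. All cubes of $\cT$ are good. We shall show that the total measure of $\mathcal L$ is $o(1)$.

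\emph{Step 3: the cubes of $\cT$ are uniformly flat.} Consider $Q_n\in\cT_n$ with $\ell(Q_n)\to0$. Suppose that the sizes of the balls $B_{Q_n^{(j)}}$, over all ancestors in $Q_0$, are at most a constant times the size of $B_{Q_n}$. The density bounds give
\[
F(B_{Q_n^{(j)}})\le C2^{(3d+4)j}F(B_{Q_n}).
\]
Together with \eqref{eq:doub} above the scale of $Q_0$, this shows that the balls $B_{Q_n}$, read in the original variables, form a blow-up sequence. Its limit is flat by Lemma \ref{lem:flat}, because $\delta_n\to0$ and the sizes are bounded below by \eqref{eq:low}.

The sizes of $B_Q$, $Q\in\cT_n$, are also uniformly bounded above. If not, choose $Q_n$ of maximal size. Along a subsequence this size tends to infinity, so $\ell(Q_n)\to0$ and the previous paragraph applies. But $\avg_{B_Q}\vt g(0)\le C$ on $\cT_n$. Hence $g=0$ on the support of the measure of the new limit, which contradicts flatness.

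So the first paragraph applies to every sequence $Q_n\in\cT_n$ with $\ell(Q_n)\to0$. The polynomial density of its limit is nonnegative with bounded averages, hence constant. We arrive at the following statement, which is obvious when $\ell(Q_n)\not\to0$.

\begin{itemize}
\item[(F)] Given any $Q_n\in\cT_n$, rescale further with center $x_{Q_n}$, radius $\ell(Q_n)$ and amplitudes $1$. Along a subsequence, $\vt\rightharpoonup p$ and $\vp\to b$, where $p\in[1/2,2]$ and $1\le|b|\le C$ are constants, and \eqref{eq:e1} holds uniformly on each ball.
\end{itemize}

\emph{Step 4: the oscillation of $\vp$.} Say that $Q'$ is \emph{$k$-near} $Q$ if $1/k\le\ell(Q')/\ell(Q)\le k$ and $|x_Q-x_{Q'}|\le k\ell(Q)$. Let $\cT^k$ be the set of cubes $k$-near a member of $\cT$. Then
\begin{equation}\label{eq:pack}
\sum_{Q\in\cT^k\setminus\cT}|Q|\le C_k .
\end{equation}
Indeed, such a cube, if contained in $Q_0$, lies in a maximal dyadic cube $Q''\subset Q_0$ not belonging to $\cT$. It is within $C_k\ell(Q)$ of $\partial Q''$. Summing over the side lengths gives at most $C_k|Q''|$, and the cubes $Q''$ are disjoint. The remaining cubes have side at most $k$ and lie within $C_k\ell(Q)$ of $\partial Q_0$.

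Let $W_Q=(\ell^2/4,\ell^2)\times Q$ and $b_Q=\vp(\ell^2,x_Q)$. With the wavelets of Theorem \ref{thm:wav}, define
\[
\beta(Q)^2=\frac1{|Q|}\int_{W_Q}|\nabla\vp|^2,\qquad
\omega(Q)=\frac1{\ell^2|Q|}\int_0^{\ell^2}\!\!\!\int_Q\vt|\vp-b_Q|,\qquad
\gamma(Q)=\max_i\Big|\int\vt\psi^i_Q\Big| .
\]
By (F), these three quantities tend to zero uniformly on $\cT^k$ for each $k$, and the averages of $\vt$ on those cubes are bounded. For any of them, say $q$, write $[q]^2=\sum_{Q\in\cT}|Q|q(Q)^2$. Let $q^*(Q)$ be the sum of $q$ over the cubes $k$-near $Q$, with $k$ a large fixed constant. By \eqref{eq:pack},
\[
[q^*]\le C[q]+o(1).
\]

Interior estimates bound the scaled $C^1$ norm of $\nabla\vp$ on $W_Q$ by $C\beta^*(Q)$. Since $\vp_t=\Delta\vp$, they also bound the oscillation of $\vp$ there. By (F), uniformly for $Q\in\cT$,
\[
|Q|\beta(Q)^2\le2\int_{W_Q}\vt|\nabla\vp|^2+o(1)\,|Q|\beta^*(Q)^2 .
\]
The boxes $W_Q$ are disjoint. Summing and using \eqref{eq:small}, we get $[\beta]=o(1)$. Next, split $(0,\ell^2)\times Q$ into $W_Q$ and the corresponding boxes of the children $Q'$ of $Q$. This gives
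\[
\omega(Q)\le C\beta^*(Q)+2^{-d-2}\sum_{Q'}\omega(Q').
\]
By \eqref{eq:pack}, $[\omega]\le\frac14[\omega]+o(1)$. Thus $[\omega]=o(1)$.

\emph{Step 5: the oscillation of $\vt$.} Let $Q\in\cT$ and $\psi_Q=\psi_Q^i$. Since $\psi_Q$ has mean zero,
\[
|\nabla^jP_t\psi_Q(x)|\le C\ell\,(\ell+\sqrt t+|x-x_Q|)^{-d-1-j}\qquad(j\le3).
\]
Fix $\chi\in C_c^\infty(\R^d;[0,1])$ equal to $1$ on $B_{2\Lambda}$, and test \eqref{eq:s1} with $\Psi=\xi\chi\,\Delta P_t\psi_Q$. Since $(\partial_t-\Delta)\Psi=O(\ell)$, we get $\iint\rho\vt\vp\Psi=O(\ell)$. Moreover,
\[
\iint\rho\vt\Psi=-\int\vt\psi_Q-\iint(\xi\rho)'\chi\vt P_t\psi_Q=-\int\vt\psi_Q+O(\ell),
\]
because the density bounds give $\int\chi\vt|P_t\psi_Q|\le C\ell/(\ell+\sqrt t)$. As $1/2\le|b_Q|\le C$, it follows that
\[
\Big|\int\vt\psi_Q\Big|\le C\ell+C\iint\vt|\vp-b_Q||\Psi| .
\]
Where $\ell+\sqrt t+|x-x_Q|$ is comparable to $2^j\ell$, we have $|\Psi|\le C2^{-j}(2^j\ell)^{-d-2}$. This region is covered by boxes $(0,\ell(Q')^2)\times Q'$ with $Q'$ near $Q^{(j)}$, and $|b_{Q'}-b_Q|\le C\sum_{i\le j}\beta^*(Q^{(i)})$. Therefore, with the sum taken over the ancestors in $Q_0$,
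\[
\gamma(Q)\le\min\{C\ell,o(1)\}+C\sum_{j\ge0}2^{-j}(\omega^*+\beta^*)(Q^{(j)}).
\]
The minimum is allowed because $\gamma=o(1)$ uniformly. The cubes of one generation are disjoint, so Minkowski's inequality and Step 4 give $[\gamma]=o(1)$.

\emph{Step 6: conclusion.} Define
\[
v=\sum_{Q\in\cT^k,\ \ell(Q)\le1}\ \sum_i|Q|\Big(\int\vt\psi_Q^i\Big)\psi_Q^i .
\]
By orthogonality, Step 5 and \eqref{eq:pack}, $\|v\|_{L^2}=o(1)$. Let $Q\in\mathcal L$, and expand $\phi_Q$ in the wavelet basis. Every wavelet that occurs has side larger than $\ell(Q)$, and its support meets $B_Q$, so it is one of those in $v$. The projection of $\vt$ onto the scaling functions of side $1$ tends to $1$ locally uniformly. Using (F) for the parent of $Q$, we obtain, uniformly on $\mathcal L$,
\[
\avg_{B_Q}\vt=\int\vt\phi_Q+o(1)=1+\int v\phi_Q+o(1).
\]
Since $Q$ is bad, either $\mathcal Mv\ge c_1$ on $Q$, or $\mathcal M(f_n\chi_{B_{Q_0}})\ge c_1\delta_n$ on $Q$. Here $\mathcal M$ is the Hardy--Littlewood maximal operator. The maximal inequalities give
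\[
\frac12\le\sum_{Q\in\mathcal L}|Q|\le C\|v\|_{L^2}^2+C\delta_n=o(1),
\]
a contradiction.
\end{proof}

\subsection{The degenerate case}
We return to the original variables.

\begin{proof}[Proof of Proposition \ref{prop:dens}]
Suppose $|Z\cap\Sigma^\circ|>0$. By Proposition \ref{prop:nondeg}, $g(0)\le0$ a.e.\ on this set.

\emph{Step 1: $H=c$ and $\eta=0$ a.e.\ on $Z\cap\Sigma^\circ$.} Lemma \ref{lem:en}, applied to a fixed rescaling, shows that $\chi_Gg(0)\in L^1_{\rm loc}(D)$. By \eqref{eq:g}, the function $\mathcal S=\int_0^T\rho|\nabla\vp|^2dt$ is therefore locally integrable in $\Sigma^\circ$, and it is bounded on $Z\cap\Sigma^\circ$. In particular $\vp\in C([0,T];L^2_{\rm loc}(\Sigma^\circ))$ and $|\nabla\sqrt H|^2\le\mathcal S$.

Since $\{H<c\}\subseteq Z$, the function $\min(\sqrt H,\sqrt c)$ is locally Lipschitz in $\Sigma^\circ$. It equals $\sqrt c$ a.e.\ on $G$, which meets every ball in $\Sigma^\circ$ in positive measure. So $H\ge c$ a.e.\ in $\Sigma^\circ$, that is, $h(0)=-U$ there. Letting $t\to0$ in the definition of $g$ gives
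\[
\Delta U+KU=g(0)-\eta^2\in L^1_{\rm loc}(\Sigma^\circ).
\]
For a cutoff $\chi\ge0$, the quotient $(P_s(\chi U)-\chi U)/s$ tends to $\Delta(\chi U)$ in $L^1$, and it is nonnegative on $\{U=0\}$. Thus $\eta^2\le g(0)\le0$ a.e.\ on $Z\cap\Sigma^\circ$.

\emph{Step 2: vanishing to infinite order.} Fix a density point $x_0$ of $Z$ in $\Sigma^\circ$. With $C_r=(0,r^2)\times B(x_0,r)$, put
\[
\mathfrak n(r)=r^{-d/2}\|\eta\|_{L^2(B(x_0,r))}+r^{-d/2-1}\|\vp\|_{L^2(C_r)}+r^{-d-4}\|Y\|_{L^1(C_r)} .
\]
We claim that $\mathfrak n(r)=O(r^N)$ for every $N$. If this fails for some $N$, maximize $\mathfrak n(r)r^{-N}$ on intervals $[\delta,\bar r]$, with $\bar r$ small and fixed. We obtain $r_j\to0$ with $\mathfrak n(Rr_j)\le R^N\mathfrak n(r_j)$ for $1\le R\le\bar r/r_j$. Rescale at $(x_0,r_j)$ with $\e=1$ and $m=\mathfrak n(r_j)$.

The data $\eta_j$ are bounded in $L^2_{\rm loc}$ and are carried by sets whose measure tends to zero locally, so $\eta_j\rightharpoonup0$. By the local energy estimate, $\nabla\vp_j$ is bounded and $\vp_j$ is precompact in $L^2_{\rm loc}([0,\infty)\times\R^d)$. Any limit is caloric, has polynomial growth and has zero initial value. So $\vp_j\to0$. Then $Y_j\to0$ in $L^1_{\rm loc}$ by \eqref{eq:liou}.

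Since $\vt\eta_j=\eta_j$, we have $E_\zeta=\int\zeta\eta_j^2$. Interior estimates bound $t^{(i+1)/2}\nabla^i\partial_t\vp_j$ in $L^2$ by $\|\nabla\vp_j\|_{L^2}$. Hence \eqref{eq:e3} and \eqref{eq:rem} give, with norms on a fixed cylinder,
\[
\int\zeta\eta_j^2\le C\|\vp_j\|_{L^2}\big(\|\vp_j\|_{L^2}+\|Y_j\|_{L^1}+\|\nabla\vp_j\|_{L^2}\big)\to0 .
\]
This contradicts the normalization and proves the claim.

It follows that every derivative of $\vp$ is $O(t^N)$ on $|x-x_0|\le\sqrt t$, for every $N$. Hence each $\nabla^kh(t)$ is bounded on $B(x_0,\sqrt t)$ as $t\to0$. On $Z\cap B(x_0,\sqrt t)$ we have $h(t)=I(t)$, whose mean is $O(t^N)$, and this set has relative measure tending to one. So the Taylor polynomial of $h(t)$ at $x_0$ of degree $k-1$ has mean modulus $O(t^{k/2})$ on that set. By equivalence of norms on polynomials, $\nabla^ih(t,x_0)\to0$ for all $i$.

\emph{Step 3: propagation.} Let $\mathcal N$ be the set of $x\in D$ at which, as $t\to0$, all derivatives of $\vp$ are $O(t^N)$ for every $N$, and $\nabla^ih(t,x)\to0$ for all $i\ge1$. Then $x_0\in\mathcal N$.

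Fix $x\in\mathcal N$ and put $J_k=\int_0^T|\nabla^k\vp(t,x)|^2dt$, with the Euclidean norm on $k$-tensors. Since $(\Delta-\partial_t)^k\vp^2=2^k|\nabla^k\vp|^2$, we have for $k\ge1$
\[
0=\int_0^T\rho\,\Delta^k(\vp^2)\,dt=\sum_{i=0}^k\binom ki2^{k-i}\int_0^T\rho\,\partial_t^i|\nabla^{k-i}\vp|^2\,dt .
\]
Integrate by parts in $t$. There are no boundary terms at $t=0$. Analyticity gives $|\rho^{(i)}|\le C^{i+1}i!$ and $|\nabla^i\vp(T,x)|\le C^{i+1}i!$, with $C$ locally uniform in $x$. Hence
\[
J_k\le C^k(2k)!+\sum_{i=1}^kC^i\frac{k!}{(k-i)!}\,J_{k-i}.
\]
As $k!/(k-i)!\le(2k)!/(2k-2i)!$, induction yields $J_k\le(1+J_0)(3C)^k(2k)!$.

Time derivatives of $\vp$ are powers of the Laplacian. So the spatial Taylor series of $\vp$ at $x$ converges in every $H^p(0,T)$ on a ball $B(x,r)\subset D$, with $r$ locally bounded below. Its sum is $\vp$, by analyticity in space, and each of its terms vanishes to infinite order at $t=0$. Moreover $H$ is analytic on this ball and all its derivatives vanish at $x$, so it is constant there. Thus $B(x,r)\subseteq\mathcal N$, and $\eta=0$ on $B(x,r)$.

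The nonempty set $\mathcal N$ is therefore open and closed in $D$, and so $\eta=0$. By \eqref{eq:EL} this contradicts $y_0\ne0$.
\end{proof}

\appendix
\section{Appendix}

We state the published results used above.

\begin{theorem}[\cite{AEWZ}; {\cite[Theorem 1.1]{YZ}} with $a=0$]\label{thm:obs}
Let $B(x_0,4R)\subseteq D$ with $R\le1$, and let $\tau,\sigma>0$. There is $C$ such that
\[
\|S(\tau)\eta\|^2\le C\int_0^\tau\!\!\int_E|S(t)\eta|^2
\]
for all $\eta\in L^2(D)$ and all measurable $E\subseteq B(x_0,R)$ with $|E|\ge\sigma$.
\end{theorem}

\begin{theorem}[\cite{Fan}]\label{thm:fan}
Let $\Theta$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal X$ be a convex set. Suppose $J:\Theta\times\mathcal X\to\R$ is convex and lower semicontinuous in the first variable and concave in the second. Then $\min_\Theta\sup_{\mathcal X}J=\sup_{\mathcal X}\min_\Theta J$.
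\end{theorem}

\begin{theorem}[\cite{FR,FGT}]\label{thm:bio}
Let $\sigma_1<\sigma_2<\cdots$ be positive integers with $\sum1/\sigma_k<\infty$, and let $\tau,\e>0$. There are $q_{\sigma_k}\in L^2(0,\tau)$ such that $\int_0^\tau q_{\sigma_k}e^{-\sigma_jt}dt=\delta_{jk}$ and $\|q_{\sigma_k}\|_{L^2}\le Ce^{\e\sigma_k}$.
\end{theorem}

\begin{theorem}[\cite{Dau}]\label{thm:wav}
There are $\phi,\psi^1,\dots,\psi^{2^d-1}\in C^4_c(\R^d)$ with $\int\phi=1$, $\int\psi^i=0$ and $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)=1$, having the following properties. For a dyadic cube $Q$ write $\phi_Q=|Q|^{-1}\phi((\cdot-x_Q)/\ell(Q))$, and define $\psi_Q^i$ likewise. The functions $\phi_Q$ with $\ell(Q)=1$ and $|Q|^{1/2}\psi^i_Q$ with $\ell(Q)\le1$ form an orthonormal basis of $L^2(\R^d)$. Moreover $\phi_Q\perp\psi^i_{Q'}$ whenever $\ell(Q')\le\ell(Q)$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

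\bibitem{AW} B. Azmi and D. Wachsmuth, Optimal actuator support design for infinite-horizon linear-quadratic parabolic control problems, arXiv:2611.12553.

\bibitem{Dau} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Uniform bounds on biorthogonal functions for real exponentials with an application to the control theory of parabolic equations, \emph{Quart. Appl. Math.} 32 (1974), 45--69.

\bibitem{FKP} R. Fefferman, C. Kenig and J. Pipher, The theory of weights and the Dirichlet problem for elliptic equations, \emph{Ann. of Math.} 134 (1991), 65--124.

\bibitem{FGT} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and L. de Teresa, Boundary controllability of parabolic coupled equations, \emph{J. Funct. Anal.} 259 (2010), 1720--1758.

\bibitem{GXY} B.-Z. Guo, Y. Xu and D.-H. Yang, Optimal actuator location of the minimum norm controls for heat equation with general controlled domain, arXiv:1501.05448.

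\bibitem{GY} B.-Z. Guo and D.-H. Yang, Optimal actuator location for time and norm optimal control of null controllable heat equation, \emph{Math. Control Signals Systems} 27 (2015), 23--48.

\bibitem{MPT} I. Mazari-Fouquer, Y. Privat and E. Tr\'elat, Large-time optimal observation domain for linear parabolic systems, arXiv:2402.03980.

\bibitem{MZ} S. Micu and E. Zuazua, On the regularity of null-controls of the linear 1-d heat equation, \emph{C. R. Math.} 349 (2011), 673--677.

\bibitem{MP} A. M\"unch and F. Periago, Optimal distribution of the internal null control for the one-dimensional heat equation, \emph{J. Differential Equations} 250 (2011), 95--111.

\bibitem{Pr} D. Preiss, Geometry of measures in $\R^n$: distribution, rectifiability, and densities, \emph{Ann. of Math.} 125 (1987), 537--643.

\bibitem{PTZ} Y. Privat, E. Tr\'elat and E. Zuazua, Optimal shape and location of sensors for parabolic equations with random initial data, \emph{Arch. Ration. Mech. Anal.} 216 (2015), 921--981.

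\bibitem{YZ} D. Yang and J. Zhong, Observability inequality of backward stochastic heat equations for measurable sets and its applications, arXiv:1604.03672.

\bibitem{YZ2} D. Yang and J. Zhong, Optimal actuator location of the minimum norm controls for stochastic heat equations, arXiv:1710.06079.

\end{thebibliography}
\end{document}
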